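\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Fb}{\mathbb{F}_b}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\uu}{\mathfrak{u}}
\newcommand{\vv}{\mathfrak{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bd}{\boldsymbol{d}}

\title{How much must column reduction cost\\ in the $t$-values of a digital net?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In a column reduced digital net with $b^m$ points, $b$ prime, the last $w_j$ columns of the $j$-th generating matrix vanish, where $0=w_1\le\dots\le w_s\le m$. Anupindi and Kritzer showed that reducing a net taken from a digital $(t,s)$-sequence gives a quality parameter of at most $w_s+t$. We prove that the standard Sobol' and Niederreiter sequences attain this bound for infinitely many $m$, whatever the $w_j$ are, and that other nets can do much better. For all $m$ and all $w_j$ there is a column reduced net whose projection onto every set $\uu$ of coordinates has quality parameter at most
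\[
\max_{j\in\uu}\bigl(w_j+c\,\#\{i\in\uu: i>j\}\bigr),\qquad c=16\lceil\log_b(2s)\rceil .
\]
If $m\ge w_s+s$, the same expression with $c=1/(b+1)$, rounded down, is a lower bound for every column reduced digital net. No $c=o(\log s)$ gives an upper bound valid for all $w_j$. If consecutive $w_j$ differ by at least $16\lceil\log_b(2s)\rceil$, all projections of our net have the smallest possible quality parameter simultaneously. The proof is probabilistic. We also give an explicit construction for the full-dimensional quality parameter, and a discrepancy bound.
\end{abstract}

\section{Introduction}

\subsection{The problem setting}

A quasi-Monte Carlo (QMC) rule for an integrand $f(\boldsymbol{x}^\top A)$, with $A\in\mathbb{R}^{s\times\tau}$, requires the product $XA$, where the $N$ rows of $X$ are the integration nodes. Direct multiplication takes $\mathcal{O}(Ns\tau)$ operations. For (polynomial) lattice rules, the paper \cite{DKLS} lowers this cost by the fast Fourier transform, and the paper \cite{DEHKL} lowers it by repeating values in the columns of $X$.

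Anupindi and Kritzer \cite{AK1} obtain such repetitions in digital nets with $N=b^m$ points. They fix reduction indices $0=w_1\le\dots\le w_s$ and delete the entries in the last $w_j$ columns of the $j$-th generating matrix. Their Algorithm~1 then multiplies by $A$ in $\mathcal{O}(\tau\sum_j b^{m-w_j})$ operations. If the original net comes from a digital $(t,s)$-sequence, the quality parameter $\widetilde t$ of the reduced net satisfies
\begin{equation}\label{eq:AK}
\min\{m,w_s\}\le \widetilde t\le w_s+t ,
\end{equation}
and likewise for projections \cite[Theorem 1, Corollary 1]{AK1}. A specially built two-dimensional sequence attains the upper bound \cite[Remark 2]{AK1}. The sequel \cite{AK2} extends \eqref{eq:AK} to column-row reduced nets. It also proves $\widetilde t\le\max\{w_s,t\}$ for row reduced nets, but for those the known algorithm saves no additions. We know of no general bound for column reduced nets in the literature that is better than \eqref{eq:AK}.

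In a fixed base, $t$ grows at least linearly in $s$, so the two sides of \eqref{eq:AK} are far apart. The multiplication algorithm, however, uses only the pattern of zero columns. We therefore ask which quality parameters are compatible with this pattern. For a non-empty $\uu\subseteq[s]:=\{1,\dots,s\}$, put
\begin{equation}\label{eq:W}
r_j(\uu):=\#\{i\in\uu:i>j\},\qquad W_\uu(c):=\max_{j\in\uu}\bigl(w_j+c\,r_j(\uu)\bigr).
\end{equation}
Our main result, Theorem~\ref{thm:main}, gives for every $m\ge w_s$ a single column reduced net whose projections have quality parameters $t_\uu\le W_\uu(16\lceil\log_b(2s)\rceil)$. Conversely, $t_\uu\ge\lfloor W_\uu(1/(b+1))\rfloor$ for every column reduced net with $m\ge w_s+s$. A slope $c$ of order $\log s$ is necessary in any upper bound that covers all reduction indices and all projections (Theorem~\ref{thm:lower}). Thus the gaps between the reduction indices can absorb the term $t$ in \eqref{eq:AK}, and gaps of order $\log s$ absorb it completely.

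This gain needs new nets. For the standard Sobol' and Niederreiter sequences and all large $m$, we show that $\widetilde t$ is exactly $w_s$ plus the quality parameter of the first $b^{m-w_s}$ points (Theorem~\ref{thm:sobol}).

Our constructions use the polynomial analogue of Halton sequences due to Tezuka \cite{T}, and a union bound of Gilbert--Varshamov type, as for ordinary nets in \cite{BES}. A union bound over fully random matrices loses a logarithm of $m$ per coordinate. We avoid this by making only some leading rows random. They are supported so that their interaction with the algebraic rows is periodic, and the number of events to exclude no longer depends on $m$.

\subsection{Digital nets and their relations}

Throughout, $b$ is prime, $s\ge2$, $m\ge1$, and $0=w_1\le\dots\le w_s\le m$ are integers. An index above $m$ would have the same effect as $m$. We refer to \cite{DP,N} for background.

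Matrices $C_1,\dots,C_s\in\Fb^{m\times m}$ generate a digital net with $N=b^m$ points. The base $b$ digits of the $j$-th coordinate of the $k$-th point are the entries of $C_j\vec k$, where $\vec k$ is the digit vector of $k$.

\begin{definition}
A digital net is \emph{$\bw$-reduced} if the last $w_j$ columns of $C_j$ are zero for each $j$.
\end{definition}

We use the dual description of nets from \cite{NP}. For a row vector $\lambda$, let $\mu(\lambda)$ be the position of its last non-zero entry, with $\mu(0)=0$.

\begin{definition}
A \emph{relation} is a non-zero tuple $(\lambda_1,\dots,\lambda_s)$ of row vectors with $\sum_j\lambda_jC_j=0$. Its \emph{support} is $\{j:\lambda_j\ne0\}$, and its \emph{weight} is $\sum_j\mu(\lambda_j)$.
\end{definition}

The minimal quality parameter $t_\uu(\cP)$ of the projection of a net $\cP$ onto $\uu$ is the least $t\ge0$ such that every relation with support in $\uu$ has weight greater than $m-t$. We write $t(\cP):=t_{[s]}(\cP)$. Any $m-w_j+1$ rows of $C_j$ in a $\bw$-reduced net are dependent, so
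\begin{equation}\label{eq:trivial}
t_\uu(\cP)\ge w_{\max\uu}.
\end{equation}

A net is \emph{fair} for $\bd\in\mathbb{N}_0^s$ if each elementary interval with side lengths $b^{-d_j}$ contains exactly $b^{m-d_1-\dots-d_s}$ points. When all $d_j\le m$, this means that no relation has $\mu(\lambda_j)\le d_j$ for all $j$.

Let $\PP_n$ be the space of polynomials over $\Fb$ of degree less than $n$. If $p$ is monic of degree $e\ge1$, the polynomials $x^ip^q$, with $0\le i<e$ and $q\ge0$, form a basis of $\Fb[x]$ with one element of each degree. The coefficients of $f$ in this basis, ordered by degree, are the \emph{$p$-adic digits} of $f$. The first $n$ digits are coordinates on $\PP_n$. The first $qe$ digits depend only on $f\bmod p^q$ and are coordinates on $\Fb[x]/(p^q)$.

\section{The $t$-values that column reduction permits}

\subsection{Lower bounds for all column reduced nets}

The first bound applies a Plotkin-type argument to the coordinates from $j$ onwards. For ordinary nets and sequences, sharper constants are known \cite{MV,S}.

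\begin{theorem}\label{thm:lower}
Let $\cP$ be a $\bw$-reduced digital net with $m\ge w_s+s$.
\begin{enumerate}
\item[(a)] For every non-empty $\uu\subseteq[s]$ we have $t_\uu(\cP)\ge\lfloor W_\uu(1/(b+1))\rfloor$.
\item[(b)] If $k\ge3$ coordinates have the same reduction index $w$, then some set $\uu$ of three of them satisfies $t_\uu(\cP)\ge w+\lfloor\log_b(k-2)\rfloor-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $j\in\uu$, and put $\vv=\{i\in\uu:i\ge j\}$, $k=|\vv|$ and $n=m-w_j\ge s$. We must show that $t_\uu(\cP)\ge w_j+\lfloor(k-1)/(b+1)\rfloor$. For $k\le2$ this follows from \eqref{eq:trivial}.

For $k\ge3$, choose $d_i\ge1$, $i\in\vv$, with sum $n+2$. Then each $d_i\le n$. The rows of the $C_i$ with $i\in\vv$ lie in a space of dimension $n$. Hence the relations supported in $\vv$ with all $\mu(\lambda_i)\le d_i$, together with zero, contain a plane. This plane has $b+1$ lines through the origin. For each $i$, the $d_i$-th entry of $\lambda_i$ vanishes on at least one of them. So on some line at least $\lceil k/(b+1)\rceil$ of these entries vanish. This gives a relation of weight at most $n+1-\lfloor(k-1)/(b+1)\rfloor$, as required.

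(b) Put $n=m-w$ and $\ell=\lfloor\log_b(k-2)\rfloor\le n$. Consider the first $n-\ell$ rows of one of the $k$ matrices. If they are dependent, we are done. Otherwise the quotient of $\Fb^n$ by their span has $b^\ell<k-1$ elements. Two of the other $k-1$ matrices then have first rows with the same image, which gives a relation of weight at most $n-\ell+2$.
\end{proof}

\subsection{Sobol' and Niederreiter nets}

Let $p_1=x,p_2,\dots,p_s$ be distinct monic irreducible polynomials of degrees $e_j$, and let $g_{j,1},\dots,g_{j,e_j}$ be a basis of $\PP_{e_j}$. Consider the digital sequence whose $j$-th matrix has as row number $(q-1)e_j+i$ the coefficients of $x^{-1},x^{-2},\dots$ in
\begin{equation}\label{eq:rows}
g_{j,i}/p_j^{\,q},\qquad q\ge1,\quad 1\le i\le e_j .
\end{equation}
This covers Niederreiter sequences with $p_1=x$, and Sobol' sequences with arbitrary initial direction numbers \cite[Section 8.1]{DP}. It is a digital $(t,s)$-sequence with $t\le\sum_j(e_j-1)$. Let $t^{(n)}$ be the minimal quality parameter of the net generated by the left upper $n\times n$ submatrices. The minimal quality parameter of the sequence is $t=\max_n t^{(n)}$.

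Dick and Niederreiter \cite{DN} proved that $t=\sum_j(e_j-1)$ for Niederreiter sequences. The next result determines what column reduction does to all sequences of the form \eqref{eq:rows}.

\begin{theorem}\label{thm:sobol}
Fix a sequence of the form \eqref{eq:rows} and reduction indices $\bw$. Let $\widetilde\cP_m$ be the net obtained from the left upper $m\times m$ submatrices by setting the last $w_j$ columns of the $j$-th one to zero. Then, for all sufficiently large $m$,
\[
t(\widetilde\cP_m)=w_s+t^{(m-w_s)} .
\]
Moreover, $t(\widetilde\cP_m)=w_s+t$ for infinitely many $m$.
\end{theorem}

\begin{proof}
Put $n=m-w_s$. Restricting a relation to the first $n$ columns gives $t(\widetilde\cP_m)\le w_s+t^{(n)}$, as in \cite{AK1}. For the converse we construct a relation of small weight.

Let $\omega\ne0$ be a rational function whose denominator is a product of powers of the $p_j$. Write $\omega=p_j^{-q}\omega^*$, where $q\in\mathbb{Z}$ and $\omega^*$ has neither a zero nor a pole at $p_j$. Let $i$ be minimal such that $\omega^*\bmod p_j$ lies in the span of $g_{j,1},\dots,g_{j,i}$. Define
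\[
M_j(\omega):=(q-1)e_j+i,\qquad M(\omega):=\sum_j M_j(\omega).
\]
If $\omega$ is proper, that is, $\omega=\mathcal{O}(x^{-1})$, it is a unique linear combination of the functions \eqref{eq:rows}. Its coefficient vectors satisfy $\mu(\lambda_j)=\max\{0,M_j(\omega)\}$.

Let $\Lambda=\prod_j(b^{e_j}-1)$, so that $p_i^\Lambda\equiv1\pmod{p_j}$ for $i\ne j$. It follows that
\begin{equation}\label{eq:shift}
M(U\omega)=M(\omega)-\deg U\qquad\text{if }U=\prod_j p_j^{a_j\Lambda},\quad a_j\in\mathbb{Z}.
\end{equation}
Fix a residue class modulo $\Lambda$, and choose $n_0\ge1$ in it with $t^{(n_0)}$ maximal. There is a non-zero $\omega=\mathcal{O}(x^{-n_0-1})$ with $M(\omega)\le n_0-t^{(n_0)}+1$. For $t^{(n_0)}=0$ this holds because any $n_0+1$ vectors in $\Fb^{n_0}$ are dependent.

We now move the poles of the proper function $x^{n_0}\omega$. For large $a$, the function
\[
\Omega_s:=x^{n_0}\omega\prod_{j<s}\bigl(p_j^{e_s}/p_s^{e_j}\bigr)^{a\Lambda}
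\]
is proper and has its only pole at $p_s$. For $j=s-1,\dots,2$, put
\[
\Omega_j:=U_j\Omega_{j+1},\qquad U_j:=(x^{e_j}/p_j)^{q_j}.
\]
The denominator of $\Omega_{j+1}$ involves only $p_{j+1},\dots,p_s$. We take $q_j$ to be a multiple of $\Lambda$, of the order of the unit group modulo this denominator, and of a power of $b$ exceeding $w_s$. We also take it so large that $\Omega_j$ has a pole at $p_j$.

Then $U_j\equiv1$ modulo the denominator of $\Omega_{j+1}$, and $U_j=1+\mathcal{O}(x^{-w_s})$ because the characteristic is $b$. Hence
\[
\eta_j:=\Omega_j-\Omega_{j+1}=(U_j-1)\Omega_{j+1}
\]
has no pole other than $p_j$, and $\eta_j=\mathcal{O}(x^{-w_s-1})$. So $\Omega_2=\eta_2+\dots+\eta_{s-1}+\Omega_s$ is the partial fraction decomposition of $\Omega_2$.

For large $n\equiv n_0\pmod\Lambda$, the function $\omega':=x^{-n}\Omega_2$ has a pole at every $p_j$. By \eqref{eq:shift}, its coefficient vectors have total weight
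\begin{equation}\label{eq:weight}
M(\omega')=M(\omega)+n-n_0\le n-t^{(n_0)}+1\le n-t^{(n)}+1 .
\end{equation}
Let $\omega'_j$ be the principal part of $\omega'$ at $p_j$. The function $x^n\omega_1'$ is a polynomial, and so is $x^n\omega'_j-\eta_j$ for $2\le j<s$. Therefore, for every $j<s$, the coefficients of $x^{-n-1},\dots,x^{-m}$ in $\omega'_j$ vanish. In the $s$-th matrix, the columns $n+1,\dots,m$ have been set to zero. The first $n$ columns are unaffected by the reduction, and there the contributions cancel since $\omega'=\mathcal{O}(x^{-n-1})$.

If $w_s\ge1$, the weight in \eqref{eq:weight} is at most $m$. We have thus found a relation of $\widetilde\cP_m$, and $t(\widetilde\cP_m)\ge w_s+t^{(n)}$. The case $w_s=0$ is trivial. There are finitely many residue classes, so the first claim follows.

Finally, \eqref{eq:weight} and $\omega'=\mathcal{O}(x^{-n-1})$ show that $t^{(n)}\ge t^{(n_0)}$ for all large $n$ in the class of $n_0$. Choosing a class with $t^{(n_0)}=t$ gives the second claim.
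\end{proof}

\begin{remark}
The second part of \cite[Theorem 1]{AK1}, which is restated in \cite[Lemma 1]{AK2}, says that reducing a strict $(t,m,s)$-net from a $(t,s)$-sequence cannot give $\widetilde t<t$. We do not use this, and it can fail when the $w_j$ differ. Prepend the first two unit columns to each of the first two Sobol' matrices. This gives a $(2,2)$-sequence. For $m=3$ both matrices have the rows $(1,0,1)$, $(0,1,0)$, $(0,0,0)$, so the net is a strict $(2,3,2)$-net. After reduction with $\bw=(0,1)$ it is a $(1,3,2)$-net. The bounds \eqref{eq:AK} are not affected.
\end{remark}

\subsection{An explicit construction}

In this subsection, $p_1,p_2,\dots$ are all monic irreducible polynomials over $\Fb$, ordered by their degrees $e_1\le e_2\le\cdots$. Let $T(r)=\sum_{i=1}^r(e_i-1)$. This is the quality parameter of the $r$-dimensional Niederreiter sequence, and $T(r)=\mathcal{O}(r\log r)$, see \cite{N}. We give each coordinate a few leading digits of its own. A similar block appears in the two-dimensional example of \cite[Remark 3]{AK1}.

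\begin{theorem}\label{thm:explicit}
There is an explicit $\bw$-reduced digital net $\cP$ with
\[
t(\cP)\le t^*:=\max_{1\le j\le s}\bigl(w_j+T(s-j)\bigr).
\]
\end{theorem}

\begin{proof}
We may assume $n:=m-t^*\ge1$. Read the first $n$ entries of $\vec k$ as the coefficients of $f\in\PP_n$. Split the next $T(s-1)$ entries into consecutive blocks $y^{(1)},\dots,y^{(s-1)}$ of lengths $e_1-1,\dots,e_{s-1}-1$.

The digits of coordinate $s$ are the coefficients of $x^{n-1},\dots,x^0$ in $f$, followed by zeros. For $r\ge1$, the digits of coordinate $s-r$ are the entries of $y^{(r)}$, followed by the $p_r$-adic digits of $f$. Coordinate $j$ depends only on the first $n+T(s-j)\le m-w_j$ entries of $\vec k$, so the net is $\bw$-reduced.

Let $d_1+\dots+d_s=n$, and put $q_r=\lfloor d_{s-r}/e_r\rfloor$. The first $d_{s-r}$ digits of coordinate $s-r$ include at most $\max\{0,d_{s-r}-e_r+1\}\le q_re_r$ digits of $f$. Since $\sum_rq_re_r\le n-d_s$, the Chinese remainder theorem lets us prescribe the top $d_s$ coefficients of $f$ together with all residues $f\bmod p_r^{q_r}$. The blocks $y^{(r)}$ can be prescribed separately. So the net is fair for $\bd$.
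\end{proof}

\begin{example}
Let $b=2$, $s=8$ and $w_j=2(j-1)$. The values $T(0),\dots,T(8)$ are $0,0,0,1,3,5,8,11,14$. For every $m\ge14$, Theorem~\ref{thm:explicit} gives $t(\cP)=14=w_8$, which is optimal. The reduced Niederreiter net has quality parameter $28$ for infinitely many $m$.
\end{example}

\begin{corollary}
Fix $b$ and $\theta>0$, and let $w_j=\lfloor(j-1)^\theta\rfloor$. Let $E$ be the minimum of $t(\cP)-w_s$ over all $\bw$-reduced digital nets with $b^m$ points. For all large $s$, uniformly in $m\ge w_s+s$, the quantity $E$ is of exact order $s$ if $\theta<1$, and $E=0$ if $\theta>1$.
\end{corollary}

\begin{proof}
For $\theta<1$, Theorem~\ref{thm:lower}(a) gives $E\ge\lfloor(s-1)/(b+1)\rfloor-w_s$, where $w_s=o(s)$. The bound $E=\mathcal{O}(s)$ follows from \eqref{eq:AK} and the digital sequences with $t=\mathcal{O}(s)$ of Niederreiter and Xing \cite{NX}. For $\theta>1$ and large $s$, we have $w_s-w_{s-r}\ge r(s-1)^{\theta-1}-1\ge T(r)$ for $1\le r<s$. Now apply Theorem~\ref{thm:explicit}.
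\end{proof}

\section{All projections at once}

The net of Theorem~\ref{thm:explicit} need not have good projections, since each coordinate ignores most of the blocks $y^{(r)}$. We now come to the main result. From here on, $L:=\lceil\log_b(2s)\rceil$.

\begin{theorem}\label{thm:main}
For every $m\ge w_s$ there is a $\bw$-reduced digital net $\cP$ with
\[
t_\uu(\cP)\le W_\uu(16L)\qquad\text{for all non-empty }\uu\subseteq[s].
\]
In particular, if $w_{j+1}-w_j\ge16L$ for all $j<s$, then $t_\uu(\cP)=w_{\max\uu}$ for all $\uu$.
\end{theorem}

We first build digit strings on an increasing family of spaces. The polynomial $x^{b^{2L}-1}-1$ is squarefree, and its irreducible factors have degree at most $2L$. Their number is therefore at least $(b^L-1)(b^L+1)/(2L)\ge s$. So we can fix distinct monic irreducible polynomials $p_1,\dots,p_s$, all different from $x$, of degrees $e_j\le2L$.

Let $h_1\ge\dots\ge h_s\ge0$ and $\sigma\ge1$ be integers with
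\begin{equation}\label{eq:sigma}
b^\sigma\ge4bs^2(h_1+\sigma),
\end{equation}
and put $c:=2\sigma+4L$. Let $D$ be the least power of $b$ with $D\ge s(h_1+\sigma)$. Then $b^\sigma\ge4sD$.

Let $A_j\in\mathrm{GL}_{h_j}(\Fb)$, and let $B_j:\Fb[x]\to\Fb^{h_j}$ be linear maps that depend only on the residue modulo $x^D$. For $f\in\Fb[x]$ and $y\in\Fb^{h_1}$, write $y^{[j]}=(y_1,\dots,y_{h_j})^\top$ and define the digit string
\begin{equation}\label{eq:Z}
Z_j(f,y):=\bigl(A_jy^{[j]}+B_jf,\ \text{followed by the $p_j$-adic digits of $f$}\bigr).
\end{equation}
Put $V_n:=\PP_n\times\Fb^{h_1}$. A \emph{relation on $V_n$} is a non-zero tuple of finitely supported row vectors $\lambda_j$ such that $\sum_j\lambda_jZ_j$ vanishes on $V_n$. Support and weight are defined as before.

\begin{proposition}\label{prop:core}
The $A_j$ and $B_j$ can be chosen so that, for all $n\ge0$, every relation on $V_n$ with support $\vv$ has weight greater than $n+h_{\min\vv}-c(|\vv|-1)$.
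\end{proposition}

\begin{proof}
The first $h_j+n$ digits of $Z_j$ determine $f\in\PP_n$ and $y^{[j]}$, so they are linearly independent on $V_n$. This settles $|\vv|=1$ for every choice of the $A_j$ and $B_j$. Now choose all $A_j$ and $B_j$ independently and uniformly at random.

\medskip
\emph{Step 1: a finite list of events.} A \emph{pattern} consists of a set $\vv\subseteq[s]$ with $k:=|\vv|\ge2$ and, for each $j\in\vv$, integers $a_j$ and $\bar q_j$ such that
\[
\text{either}\quad 1\le a_j<h_j,\ \ \bar q_j=0,\qquad\text{or}\quad a_j=h_j,\ \ 0\le\bar q_j<D.
\]
For each $j$ there are at most $h_1+D\le2D$ possibilities. Given a pattern, put
\[
j_0=\min\vv,\qquad a=\sum_{j\in\vv}a_j,\qquad \ell=\max\{0,a-h_{j_0}+k\sigma\},\qquad \bar P=\prod_{j\in\vv}p_j^{\bar q_j}.
\]
Note that $\ell\le(k-1)h_1+k\sigma\le D$. We call the pattern \emph{bad} if there are row vectors $\alpha_j\in\Fb^{h_j}$, $j\in\vv$, not all zero and with $\mu(\alpha_j)\le a_j$, such that
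\begin{enumerate}
\item[(i)] $\alpha_{j_0}\ne0$ or $a_{j_0}=h_{j_0}$;
\item[(ii)] $\sum_j\alpha_jA_jy^{[j]}=0$ for all $y\in\Fb^{h_1}$;
\item[(iii)] $\sum_j\alpha_jB_j(\bar Pg)=0$ for all $g\in\PP_\ell$.
\end{enumerate}

\emph{Step 2: some choice has no bad pattern.} Fix a pattern and a non-zero tuple $(\alpha_j)$. Then $\sum_j\alpha_jB_j$ is a uniformly random linear form on $\Fb[x]/(x^D)$. Since $\bar P$ is a unit in this ring and $\ell\le D$, the image of $\bar P\,\PP_\ell$ has dimension $\ell$. So (iii) has probability $b^{-\ell}$, and it is independent of (ii).

There are at most $b^a$ tuples with $\alpha_{j_0}\ne0$. For each of them, $\alpha_{j_0}A_{j_0}$ is uniform on the non-zero vectors of $\Fb^{h_{j_0}}$ and independent of the other $A_j$. So (ii) has probability at most $1/(b^{h_{j_0}}-1)\le2b^{-h_{j_0}}$. Tuples with $\alpha_{j_0}=0$ matter only if $a_{j_0}=h_{j_0}$, and then there are at most $b^{a-h_{j_0}}$ of them.

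The pattern is therefore bad with probability at most $3b^{a-h_{j_0}-\ell}\le3b^{-k\sigma}$. The probability that some pattern is bad is at most
\[
3\sum_{k\ge2}\binom sk(2D)^kb^{-k\sigma}\le3\sum_{k\ge2}\frac{2^{-k}}{k!}<\frac12 .
\]
Fix a choice of the $A_j$ and $B_j$ with no bad pattern.

\medskip
\emph{Step 3: a relation of small weight gives a bad pattern.} Suppose that, for some $n$, a relation on $V_n$ has support $\vv$ with $k=|\vv|\ge2$, and that $d_j:=\mu(\lambda_j)$ satisfy
\[
\sum_{j\in\vv}d_j\le n+h_{j_0}-c(k-1),\qquad j_0=\min\vv .
\]
Let $\alpha_j$ consist of the first $h_j$ entries of $\lambda_j$, and put
\[
a_j=\min\{d_j,h_j\},\qquad q_j=\lceil(d_j-a_j)/e_j\rceil,\qquad \bar q_j=q_j\bmod D,\qquad P=\prod_{j\in\vv}p_j^{q_j}.
\]
The $a_j$ and $\bar q_j$ form a pattern. We have $\deg P\le\sum_j d_j-a+2Lk$ and $c(k-1)\ge ck/2=k\sigma+2Lk$. Hence
\begin{equation}\label{eq:room}
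n-\deg P\ge a-h_{j_0}+k\sigma .
\end{equation}

If $\alpha_j=0$ for some $j\in\vv$, then $d_j>h_j$ and so $a_j=h_j$. This proves (i). If all $\alpha_j$ were zero, \eqref{eq:room} would give $\deg P\le n$. The relation would then be a dependence on $\PP_n$ among the digits of the residues $f\bmod p_j^{q_j}$, contrary to the Chinese remainder theorem. So the $\alpha_j$ are not all zero. Evaluating the relation at $(0,y)$ gives (ii).

For $g\in\PP_\ell$ we have $Pg\in\PP_n$ by \eqref{eq:room}. The first $q_je_j$ of the $p_j$-adic digits of $Pg$ vanish. Evaluating the relation at $(Pg,0)$ therefore gives $\sum_j\alpha_jB_j(Pg)=0$. Since $D$ is a power of $b$,
\[
p_j(x)^D=p_j(x^D)\equiv p_j(0)\ne0\pmod{x^D}.
\]
So $P$ is congruent to a non-zero constant multiple of $\bar P$ modulo $x^D$, and (iii) follows. The pattern is bad, which is a contradiction.
\end{proof}

The slope $c$ depends on $h_1$ through \eqref{eq:sigma}. To keep $h_1$ small, we use at most $G$ columns of each gap $w_{j+1}-w_j$ for the vector $y$. The remaining columns carry further coefficients of $f$.

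\begin{lemma}\label{lem:net}
Let $G\ge0$ be an integer, and put $h_j=\sum_{i=j}^{s-1}\min\{G,w_{i+1}-w_i\}$. Let $\sigma$ satisfy \eqref{eq:sigma}, and let $c=2\sigma+4L$. Then, for every $m\ge w_s$, there is a $\bw$-reduced digital net in which every relation with support $\vv$ has weight greater than
\[
m-\max\{w_{\min\vv},\,w_{\max\vv}-G\}-c(|\vv|-1).
\]
\end{lemma}

\begin{proof}
Put $n_j=m-w_j-h_j$. Then $n_1\ge\dots\ge n_s=m-w_s\ge0$, and $V_{n_1}$ has dimension $m$. Both $(n_j)$ and $(h_j)$ are non-increasing. We can therefore order the $m$ coordinates of $V_{n_1}$ so that, for each $j$, the first $m-w_j$ of them are the entries of $y^{[j]}$ and the lowest $n_j$ coefficients of $f$.

Take the $Z_j$ from Proposition~\ref{prop:core}. Let $C_j$ be the matrix of the map that sends $(f,y)$ to the first $m$ digits of $Z_j(f\bmod x^{n_j},y)$. The resulting net is $\bw$-reduced.

Consider a relation of this net with support $\vv$, and put $j_0=\min\vv$ and $J=\max\vv$. On the subspace $V_{n_J}$ we have $f\bmod x^{n_j}=f$ for all $j\in\vv$. So the relation is also a relation on $V_{n_J}$, and its weight exceeds $n_J+h_{j_0}-c(|\vv|-1)$. Finally,
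\[
n_J+h_{j_0}=m-w_J+\sum_{i=j_0}^{J-1}\min\{G,w_{i+1}-w_i\}\ge m-w_J+\min\{G,w_J-w_{j_0}\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\sigma=6L$, so that $c=16L$, and $G=c(s-1)$. Then $h_1+\sigma\le c(s-1)^2+c\le cs^2$. We have $b^{4L}\ge16s^4$. We also have $b^{2L-1}\ge4L$: for $L=1$ because $b\ge2s\ge4$, and for $L\ge2$ because $2^{2L-1}\ge4L$. Thus
\begin{equation}\label{eq:6L}
b^{6L}\ge64bLs^4,
\end{equation}
and \eqref{eq:sigma} holds.

In the net of Lemma~\ref{lem:net}, consider a relation with support $\vv\subseteq\uu$. Since $c(|\vv|-1)\le G$ and $|\vv|-1\le r_{\min\vv}(\uu)$, its weight is greater than
\[
m-\max\{w_{\min\vv}+c(|\vv|-1),\,w_{\max\vv}\}\ge m-W_\uu(c).
\]
Hence $t_\uu(\cP)\le W_\uu(c)$. If all gaps are at least $c$, then $W_\uu(c)=w_{\max\uu}$, and \eqref{eq:trivial} gives equality.
\end{proof}

\begin{remark}
The order of the slope cannot be lowered. Suppose that $k\ge3$ indices coincide and $m\ge w_s+s$. By Theorem~\ref{thm:lower}(b), a net with $t_\uu\le W_\uu(c)$ for all $\uu$ can exist only if
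\[
c\ge\tfrac12\bigl(\lfloor\log_b(k-2)\rfloor-1\bigr).
\]
For indices $w_j=\lfloor\beta\log_bj\rfloor$ with fixed $\beta\ge0$, as in the experiments of \cite{AK1}, a positive proportion of the indices coincide. Then $c\ge\frac12\log_bs-\mathcal{O}(1)$ is necessary. We have not optimized the constant $16$. For slowly growing indices, or for sets $\uu$ of early coordinates, the bound of \cite{AK1} can be smaller than ours.
\end{remark}

\begin{remark}
A random choice of the $A_j$ and $B_j$ succeeds with probability greater than $1/2$. The condition in Step~2 involves finitely many patterns, and one successful choice serves all $m\ge w_s$. We do not claim that the resulting nets are initial segments of one sequence.
\end{remark}

\section{Application to the error analysis}

The quality parameter describes only those $\bd$ with a given sum. If a $\bw$-reduced net is fair for $\bd$, then counting columns shows that
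\begin{equation}\label{eq:necessary}
\sum_{i\ge j}d_i\le m-w_j\qquad\text{for all }j.
\end{equation}
The bound \eqref{eq:AK} guarantees fairness only for $\sum_id_i\le m-w_s-t$. Lemma~\ref{lem:net} gives a net for which \eqref{eq:necessary} is sufficient, up to a margin that is logarithmic in $w_s$ and independent of $m$.

Let $D^*_\uu(\cP)$ be the star discrepancy of the projection of $\cP$ onto $\uu$. The weighted star discrepancy, which bounds the QMC error in \cite{AK1}, is $\max_\uu\gamma_\uu D_\uu^*(\cP)$.

\begin{theorem}\label{thm:disc}
Let $c'=16L+2\lceil\log_b(1+w_s)\rceil$. For every $m\ge w_s$ there is a $\bw$-reduced digital net $\cP$ with the following properties for all non-empty $\uu\subseteq[s]$.
\begin{enumerate}
\item[(a)] It is fair for every $\bd$ supported in $\uu$ with $\sum_{i\ge j}d_i\le m-w_j-c'r_j(\uu)$ for all $j\in\uu$.
\item[(b)] $\displaystyle D^*_\uu(\cP)\le\frac2N\sum_{j\in\uu}b^{w_j}\bigl(b^{c'+1}m\bigr)^{r_j(\uu)}$.
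\end{enumerate}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:net} with $G=w_s$ and $\sigma=6L+\lceil\log_b(1+w_s)\rceil$. Here $h_1+\sigma\le2w_s+6L\le6L(1+w_s)$, so \eqref{eq:sigma} follows from \eqref{eq:6L}. A relation with support $\vv\subseteq\uu$ and $j=\min\vv$ has weight greater than $m-w_j-c'r_j(\uu)$. This proves (a).

For (b), put $R_j=m-w_j-c'r_j(\uu)$ and $\bar R_j=\min\{R_i:i\in\uu,\ i\le j\}$. If some $R_j$ is negative, the bound exceeds $1$. Otherwise we decompose a box $\prod_{j\in\uu}[0,z_j)$, treating the coordinates in decreasing order.

On reaching $j$, we have at most $(bm)^{r_j(\uu)}$ elementary intervals $I$ in the later coordinates, each of volume $b^{-d(I)}$ with $d(I)\le\bar R_j$. For each $I$, split $[0,z_j)$ into at most $bm$ elementary intervals of length at least $b^{d(I)-\bar R_j}$, and a remainder contained in one elementary interval of exactly this length. The part of the box over $I$ and the remainder lies in an elementary interval of volume $b^{-\bar R_j}$ to which (a) applies. It therefore contributes at most $b^{-\bar R_j}$ to the discrepancy. The elementary intervals left at the end contribute nothing, again by (a). Hence
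\[
D_\uu^*(\cP)\le\sum_{j\in\uu}(bm)^{r_j(\uu)}b^{-\bar R_j}
\le\sum_{i\in\uu}b^{-R_i}\sum_{j\in\uu,\,j\ge i}(bm)^{r_j(\uu)}
\le2\sum_{i\in\uu}b^{-R_i}(bm)^{r_i(\uu)} .\qedhere
\]
\end{proof}

\begin{remark}
For fixed $b$ and $s$, the bound on $D_{[s]}^*$ in \cite{AK1} is of order $b^{w_s+t}m^{s-1}/N$. In Theorem~\ref{thm:disc}(b), the coefficient of $m^{s-1}/N$ is $\mathcal{O}((1+w_s)^{2(s-1)})$, which is polynomial in $w_s$. The factor $b^{w_s}$ appears only in the term $2b^{w_s}/N$. That term is unavoidable up to a factor of $4$. Indeed, the last coordinate takes at most $b^{m-w_s}$ values, so $D_{[s]}^*\ge b^{w_s}/(2N)$ for every $\bw$-reduced net.
\end{remark}

\section{Conclusion}

The additive bound of \cite{AK1} is attained by the standard Sobol' and Niederreiter sequences. It gives the right order of $\widetilde t-w_s$ for the best column reduced nets when $w_s=o(s)$ and $m\ge w_s+s$. For faster growing indices, the same multiplication algorithm can be run on better nets. Their quality parameters are governed by the maximum \eqref{eq:W}, and gaps of order $\log s$ make all projections optimal.

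Two questions remain open. For a given $\bw$ with distinct entries, our upper and lower bounds differ by a factor of order $\log s$ in the slope. In particular, we do not know whether gaps bounded in terms of $b$ alone can give $t(\cP)=w_s$ for all $s$ and $m$. We also do not know whether the dependence of $c'$ on $w_s$ in Theorem~\ref{thm:disc} can be removed.

\end{document}
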